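# The Minimax Dynamic Regret of Online Markov Decision Processes, Family by Family

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online Markov decision processes (MDPs) whose rewards and transition probabilities drift inside a family of environments, with total variation at most $V$ over $T$ steps. Li, Zhong, Qu and Li (2019) obtained dynamic regret $O(1+V)$ under ergodicity. We determine the minimax dynamic regret of every family of communicating MDPs whose nonzero reachability probabilities are bounded below, up to constant factors and an additive $O(1+V)$. The answer is an explicit formula involving one environment per state. A single polynomial-time algorithm attains it on all such families, without knowing the family, $T$ or $V$. As consequences, regret $O(1+V)$ is achievable if and only if the Bellman equation has a solution that is Lipschitz in the environment, and every semialgebraic family has rate $V^\gamma T^{1-\gamma}$ for a rational $\gamma\in[1/2,1]$. Every such exponent occurs.

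## 1. Introduction

In an online MDP, a decision maker controls a system whose rewards and transition probabilities change over time. In applications the changes are structured. In a data center, for example, the electricity price and the job arrival rate move while the rest of the model stays fixed. The environment therefore ranges over a particular family of MDPs, and one would like to know how costly drift is for that family.

Early work on online MDPs compared the decision maker with the best stationary policy (Even-Dar et al., 2009; Abbasi-Yadkori et al., 2013). Li et al. (2019) compared it with the best nonstationary policy in hindsight. They showed that for ergodic MDPs, online value iteration with a fixed reference state has dynamic regret linear in the total variation. Two issues remain.

The first is ergodicity, whose relaxation Li et al. leave open. It fails whenever the controller can hold a configuration indefinitely, as in their own data center model. For communicating MDPs, Cheung et al. (2020, Proposition 1) show that the optimum in hindsight exceeds the sum of the optimal gains by at most $O(\sqrt{VT})$. Under bandit feedback, Wei and Luo (2021) obtain regret of order $V^{1/3}T^{2/3}+\sqrt T$, up to logarithms. These are worst-case bounds over all communicating MDPs.

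The second is the lack of lower bounds for a given family. Several works refine variation by finer quantities: the path length of the comparator (Zhao et al., 2022), the curvature and kinks of a path of discounted MDPs (Zhang et al., 2026), or the crossings of optimal faces in episodic MDPs (Hidajat, 2026). The lower bounds we know of, including that of Li et al., are proved on specially constructed instances.

In this paper, we address both issues under full information.

- We give a formula for the minimax regret of a family (Theorems 1–3). With $n$ states, a family is as hard as its hardest $n$ members.
- We give one algorithm that attains the formula on every family. It lets the reference state move.
- We prove a converse to the approach of Li et al., whose analysis rests on the bias being Lipschitz in the environment. Some algorithm has regret $O(1+V)$ only if a Lipschitz choice of bias exists (Corollary 1).
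- We show that the regret exponents of semialgebraic families are exactly the rationals in $[1/2,1]$ (Corollary 2).

We borrow several tools. The reduction to shortest paths through a reference state is from Bertsekas (1998), and the resulting quantities are analogues of the Mañé potential (Contreras & Iturriaga, 1999). The reference state is moved by the work function algorithm for metrical task systems (Borodin et al., 1992; Borodin & El-Yaniv, 1998). Restricted task sets have been studied there for the competitive ratio (Bubeck & Rabani, 2020). One step of our lower bound is the random-walk argument from prediction with expert advice (Cesa-Bianchi & Lugosi, 2006). The reduction to $n$ members is in the spirit of the finiteness principle of Fefferman and Shvartsman (2018) for Lipschitz selections of convex sets. Solution sets of the Bellman equation need not be convex, and we do not use their theorem.

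### 1.1. Notations

For $x\in\mathbb R^n$, let $\operatorname{sp}(x)=\max_i x_i-\min_i x_i$. Inequalities and maxima of vectors are taken coordinatewise, and a scalar added to a vector is added to every coordinate. We write $\|r\|_{\max}=\max_{s,a}|r(s,a)|$, $\|P\|_\infty=\max_{s,a}\sum_y|P(y|s,a)|$ and $Ph(s,a)=\sum_yP(y|s,a)h(y)$. The relation $\asymp$ denotes equality up to positive constant factors.

## 2. Problem Formulation

The state space is $S=\{1,\dots,n\}$ with $n\ge2$, and the action space $A$ has $m$ elements. An *environment* $\theta=(r_\theta,P_\theta)$ consists of a reward function with values in $[0,1]$ and a transition probability function. A *family* $\Theta$ is any nonempty set of environments. Define
$$|\theta-\theta'|=\|r_\theta-r_{\theta'}\|_{\max}+\|P_\theta-P_{\theta'}\|_\infty .$$
The *variation* of a sequence $\theta_1,\dots,\theta_T$ is $\sum_{t=2}^T|\theta_t-\theta_{t-1}|$.

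An oblivious adversary fixes a sequence in $\Theta$. At each time $t$,

- the decision maker sees $s_t$ and chooses $a_t$, possibly at random;
- it earns $r_{\theta_t}(s_t,a_t)$ and observes $\theta_t$;
- the next state is drawn from $P_{\theta_t}(\cdot|s_t,a_t)$.

Let $J_T(\mathcal A)(s)$ be the expected total reward of algorithm $\mathcal A$ from state $s$. Let $J_T^*(s)$ be the largest expected total reward of a policy that knows the whole sequence in advance.

**Definition 1 (Minimax dynamic regret).** The dynamic regret is $\mathcal D_T(\mathcal A)=\|J_T^*-J_T(\mathcal A)\|_\infty$. For $V>0$, set
$$R_\Theta(T,V)=\inf_{\mathcal A}\ \sup\ \mathcal D_T(\mathcal A),$$
where the supremum is over sequences in $\Theta$ of length $T$ and variation at most $V$.

We make two assumptions throughout.

**Assumption 1.** Every $\theta\in\Theta$ is communicating: each state can be reached from each other state under some policy.

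**Assumption 2.** There is $\rho\in(0,1]$ such that, for every $\theta\in\Theta$, every deterministic stationary policy and all states $s\ne z$, the probability of reaching $z$ from $s$ within $n$ steps is either $0$ or at least $\rho$.

We put $D=n/\rho$. The number $\rho$ is the recurrent coefficient of Li et al., taken over all target states and with zero probabilities ignored. Assumption 2 holds for every compact family of ergodic MDPs. It also holds, with arbitrary rewards, whenever the nonzero transition probabilities are bounded below. Example 3 shows that it cannot be dropped.

## 3. Algorithm Development

### 3.1. Average-reward MDP and Reference States

The Bellman operator is $B_\theta h(s)=\max_a[r_\theta(s,a)+P_\theta h(s,a)]$. An action attaining the maximum is *greedy for $(\theta,h)$*. By Assumption 1, the optimal gain $g_\theta$ does not depend on the initial state, and the Bellman equation $B_\theta h=h+g_\theta$ has a solution (Puterman, 1994). Solutions are called biases. Without ergodicity they need not be unique up to constants.

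Call $h$ *excessive* if $B_\theta h\le h+g_\theta$. For a reference state $z$, let $h_z^\theta$ be the least excessive vector with $h(z)=0$. Equivalently, $h_z^\theta(s)$ is the largest expected sum of $r_\theta-g_\theta$ collected on the way from $s$ to $z$ (Lemma 2). Define
$$\ell_\theta(z)=g_\theta-B_\theta h_z^\theta(z),\qquad d_\theta(y,z)=-h_z^\theta(y)-h_y^\theta(z).$$
The *loss* $\ell_\theta(z)$ is the least expected shortfall, relative to the gain, of an excursion from $z$ back to $z$. The *commute cost* $d_\theta(y,z)$ is the least expected shortfall of a round trip between $y$ and $z$. It is a pseudometric on $S$.

### 3.2. Our Algorithm: Online Reference Switching

The vector $h_z^\theta$ satisfies the Bellman equation everywhere except at $z$, where the error is $\ell_\theta(z)$. Replacing the reference $z$ by $y$ changes this vector by $d_\theta(y,z)$ in span. Online Reference Switching (ORS) balances these two costs.

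**Algorithm 1: Online Reference Switching**

Set $w_0\equiv0$ and choose any $z_0\in S$. For $t=1,2,\dots$:

1. *Act.* Take an action greedy for $(\theta_{t-1},h_{t-1})$, or any action if $t=1$.
2. *Evaluate.* Observe $\theta_t$ and compute $h_z^{\theta_t}$ for all $z$. Write $\ell_t=\ell_{\theta_t}$ and $d_t=d_{\theta_t}$.
3. *Move the reference.* For all $z$, set
$$w_t(z)=\min_y\,[\,w_{t-1}(y)+\ell_t(y)+d_t(y,z)\,].\tag{1}$$
Let $z_t$ be a minimizing $y$ for $z=z_{t-1}$, and set $h_t=h_{z_t}^{\theta_t}$.

The algorithm has no parameters. Each step solves $n+1$ linear programs of size polynomial in $n$ and $m$: one for the gain and one for each reference state.

## 4. Regret Analysis

### 4.1. Preliminaries: Some Definitions

The first definition describes what the adversary needs. Every state should be bad in some environment, and moving between these environments should take little variation compared with the cost of moving between the states.

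**Definition 2 (Obstruction).** For $\delta,L\ge0$, a *$(\delta,L)$-obstruction* is a tuple $(\theta^z)_{z\in S}$ of members of $\Theta$, not necessarily distinct, such that for all $y,z\in S$,
$$\ell_{\theta^z}(z)>\delta,\qquad L\,|\theta^y-\theta^z|\le d_{\theta^z}(y,z).\tag{2}$$
With $\sup\emptyset=0$, define
$$\Psi_\Theta(T,V)=\sup\{\min(\delta T,\,LV):\ \Theta\text{ has a }(\delta,L)\text{-obstruction}\}.$$

The second describes what the decision maker needs: an approximate bias that moves slowly with the environment.

**Definition 3 (Selection cost).** Let $\operatorname{res}_\theta(h)=\operatorname{sp}(B_\theta h-h)$. Define
$$K_\Theta(T,V)=\inf_{h:\Theta\to\mathbb R^n}\Big\{T\sup_{\theta}\operatorname{res}_\theta(h(\theta))+V\operatorname{Lip}(h)\Big\},$$
where the Lipschitz constant is measured in span.

### 4.2. Regret Upper Bound of ORS

**Theorem 1 (Upper bound).** *There is an absolute constant $C_0$ such that, for every family $\Theta$ and every sequence in $\Theta$ of length $T$ and variation at most $V$,*
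$$\mathcal D_T(\mathrm{ORS})\le C_0\,n^3\big(\Psi_\Theta(T,V)+D^2(1+V)\big).$$

**Ergodic families.** In an ergodic MDP every state is recurrent under an optimal policy, so all losses are zero. Hence $\Psi_\Theta=0$, and we recover the rate of Li et al.

**Adaptivity.** Since ORS does not use $\Theta$, the theorem applies to the set of environments that actually occur.

### 4.3. A Fundamental Regret Lower Bound

**Theorem 2 (Lower bound for every family).** *There is $C=C(n,m,\rho)$ such that, if $\Theta$ has a $(\delta,L)$-obstruction with $\delta>0$ and $L\ge C$, then for all $T$ and $V$,*
$$R_\Theta(T,V)\ge \frac1C\min(\delta T,\,LV)-C.$$
*This holds even if the decision maker sees $\theta_t$ before choosing $a_t$.*

The difficulty is that the benchmark also suffers losses and commute costs. We must show that a constant fraction of the cost is due to not knowing the future, and we may use only the environments that the family provides. The constant $C$ comes from a compactness argument and is not explicit.

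### 4.4. The Minimax Regret

**Theorem 3 (Characterization).** *With constants depending only on $(n,m,\rho)$, for all $\Theta,T,V$,*
$$1+V+R_\Theta\ \asymp\ 1+V+\Psi_\Theta\ \asymp\ 1+V+K_\Theta\ \asymp\ 1+V+\sup_{\Theta'\subseteq\Theta,\ |\Theta'|\le n}R_{\Theta'} .$$

The theorem does not distinguish rates below $1+V$, a level of regret that can already be necessary for ergodic families (Li et al., 2019, Theorem 2).

**Corollary 1 (Regret linear in the variation).** *The following are equivalent.*

1. *$\sup_{T,V}R_\Theta(T,V)/(1+V)<\infty$.*
2. *For some $L$, the family has no $(0,L)$-obstruction.*
3. *There is a Lipschitz map $h:\Theta\to\mathbb R^n$ with $B_\theta h(\theta)=h(\theta)+g_\theta$ for all $\theta$.*

A family is *semialgebraic* if it is defined by a finite Boolean combination of polynomial inequalities in the rewards and transition probabilities.

**Corollary 2 (All exponents).** *For every semialgebraic family there is a rational $\gamma\in[1/2,1]$ such that*
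$$1+V+R_\Theta(T,V)\asymp1+V^\gamma T^{1-\gamma}\qquad(0<V\le T),$$
*with constants depending on $\Theta$. If the defining polynomials have rational coefficients, $\gamma$ is computable from them. Every rational in $[1/2,1]$ occurs, already with two states, two actions and fixed transition probabilities.*

## 5. Examples

**Example 1 (Every exponent).** Take two states and the deterministic actions *stay* and *switch*. Fix a rational $q\ge1$. For $x\in[-1,1]$, with $x_\pm=\max(\pm x,0)$, let
$$r(1,\text{stay})=1-\tfrac12x_+^q,\qquad r(2,\text{stay})=1-\tfrac12x_-^q,\qquad r(\cdot,\text{switch})=\tfrac14(1+x).$$
Then $g=1$, $\ell(1)=x_+^q/2$, $\ell(2)=x_-^q/2$ and $d(1,2)\in[1,2]$. The distance between environments is comparable to $|x-x'|$. An obstruction needs one positive and one negative parameter. Hence, for $V\le T$,
$$\Psi\asymp\sup_{0<x\le1}\min(x^qT,\ V/x)=V^{q/(q+1)}T^{1/(q+1)}.$$
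This gives every rational $\gamma\in[1/2,1)$. A one-element family gives $\gamma=1$.

**Example 2 ($n$ members are needed).** Let action $y$ lead deterministically to state $y$. Changing state pays $0$. Staying pays $1$, except that in environment $\theta^z$ staying at $z$ pays $1-\eta$. Then $\ell_{\theta^z}(z)=\eta$, distinct states have commute cost $2$, and distinct environments are at distance $\eta$. For $\eta=\sqrt{V/T}\le1$ we get $\Psi\ge\sqrt{VT}$. If any $\theta^z$ is removed, going to $z$ and staying there has regret at most $1$.

**Example 3 (Assumption 2 is needed).** Take two states. *Switch* changes the state and pays $0$. In environment $(z,\eta)$, with $\eta\in(0,1]$, *wait* at $z$ pays $1-\eta$ and changes the state with probability $\eta$. At the other state, *wait* pays $1$ and stays.

Here $\ell(z)=2\eta$ and $d(1,2)=2$, and the environments $(1,\eta)$ and $(2,\eta)$ are at distance $3\eta$. So $\Psi\ge\frac23\sqrt{VT}$ for $V\le T$. Yet the minimax regret is zero. Indeed, let $x\in[-1,1]$ be the excess of the optimal reward-to-go at the other state over that at $z$. One step earlier, waiting is optimal in both states, and the excess becomes $\eta+(1-\eta)x\in[-1,1]$. By backward induction, always waiting is optimal on every sequence.

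## 6. Conclusion

We characterized the minimax dynamic regret of every family of MDPs satisfying Assumptions 1 and 2, above the level $1+V$, and gave one algorithm that attains it on all of them. Open questions include an explicit constant in Theorem 2, and analogous formulas under noisy feedback or with predictions.

# Appendices

## A. Preliminaries: perturbation results and notations

The lemmas of this section are proved in Appendix E.

An *end component* (de Alfaro, 1997) is a nonempty set $E$ of state–action pairs, with state set $S(E)$, such that the pairs of $E$ lead only to $S(E)$ and the states of $S(E)$ can reach each other using pairs of $E$. The union of two end components that share a state is an end component.

**Lemma 1.** *(a) Let a set of states be closed under a deterministic stationary policy. If a target set is reachable from each of its states, then the expected hitting time from each of them is at most $D$.*

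*(b) If $|\theta-\theta'|<1/D$, then each deterministic stationary policy has the same reachability relation under $\theta$ and $\theta'$, and the two environments have the same end components.*

Let $\varphi:S\to\mathbb R\cup\{-\infty\}$ be finite somewhere, and let $\|\varphi\|$ be the largest absolute value of its finite entries. A *proper rule* is a deterministic stationary policy together with a set $Z\subseteq\{\varphi>-\infty\}$ that it reaches from every state. Its value is the expected sum of $r_\theta-g_\theta$ before hitting $Z$, plus the expected value of $\varphi$ at the state hit.

**Lemma 2.** *There is a least excessive vector $h=\operatorname{Env}_\theta\varphi$ with $h\ge\varphi$. It is the value of a proper rule, dominates the values of all proper rules, and satisfies*
$$h=\max(\varphi,\ B_\theta h-g_\theta).\tag{3}$$
*The map $\operatorname{Env}_\theta$ is $1$-Lipschitz on $\mathbb R^n$ in the infinity norm, and*
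$$\|\operatorname{Env}_\theta\varphi-\operatorname{Env}_{\theta'}\varphi\|_\infty\le2D(D+\|\varphi\|)\,|\theta-\theta'|.$$

Taking $\varphi=0$ at $z$ and $-\infty$ elsewhere gives $h_z^\theta$. We denote the policy of its rule by $\pi_z$. The *gap* of an excessive vector $h$ is
$$g_\theta+h(s)-r_\theta(s,a)-P_\theta h(s,a)\ge0 .$$
Let $\Delta^z_\theta$ be the gap of $h_z^\theta$. Then $\Delta_\theta^z(s,\pi_z(s))=0$ for $s\ne z$, and
$$\ell_\theta(z)=\min_a\Delta^z_\theta(z,a)=\operatorname{res}_\theta(h_z^\theta).$$

**Lemma 3.** *Let $\Lambda=6D^2$.*

*(a) $\|h_z^\theta\|_\infty\le D$. The vector $h_y^\theta-h_z^\theta$ is smallest at $z$ and largest at $y$, so $d_\theta(y,z)=\operatorname{sp}(h_y^\theta-h_z^\theta)\le2D$.*

*(b) Each $\theta$ has an end component on which the gap of every excessive vector vanishes. In particular, some state has zero loss.*

*(c) The quantities $\Delta_\theta^z(s,a)$, $\ell_\theta(z)$, $d_\theta(y,z)$ and $h_z^\theta$ (in span) are $\Lambda$-Lipschitz in $\theta$.*

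## B. Proof of Theorem 1

We bound the regret by the cost of the reference sequence, show that ORS nearly minimizes this cost, and then construct a cheap reference sequence. Define
$$\operatorname{cost}(y_0,\dots,y_T)=\sum_{t=1}^T\big[\ell_t(y_t)+d_t(y_{t-1},y_t)\big].$$

**Lemma 4.** *Let $h_1,\dots,h_T$ be vectors of span at most $H$. A policy that is greedy for $(\theta_{t-1},h_{t-1})$ at each time $t\ge2$ has regret at most*
$$1+2H+2(1+H)V+\sum_{t=1}^T\operatorname{res}_{\theta_t}(h_t)+\sum_{t=2}^T\operatorname{sp}(h_t-h_{t-1}).$$

**Lemma 5.** *For every sequence $y$, the references of ORS satisfy $\operatorname{cost}(z)\le2n\big(\operatorname{cost}(y)+2\Lambda V+2D\big)$.*

**Lemma 6.** *Suppose $\Theta$ has no $(\delta,L)$-obstruction. Then there are $2n^2(L+\Lambda)$-Lipschitz functions $u_z:\Theta\to[0,2nD]$, $z\in S$, such that for every $\theta$ and $z$ some state $y$ satisfies*
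$$\ell_\theta(y)\le\delta,\qquad u_y(\theta)+d_\theta(y,z)\le u_z(\theta).\tag{4}$$

Write $\Psi=\Psi_\Theta(T,V)$, and take $\delta=(\Psi+1)/T$ and $L=(\Psi+1)/V$. There is no $(\delta,L)$-obstruction. Starting from any $y_0$, choose $y_t$ by (4) with $\theta=\theta_t$ and $z=y_{t-1}$. Then
$$\operatorname{cost}(y)\le\delta T+\sum_t\big[u_{y_{t-1}}(\theta_t)-u_{y_t}(\theta_t)\big]\le\delta T+2nD+2n^2(L+\Lambda)V.$$
For ORS we have $\operatorname{res}_{\theta_t}(h_t)=\ell_t(z_t)$, and by Lemma 3,
$$\operatorname{sp}(h_t-h_{t-1})\le d_t(z_{t-1},z_t)+\Lambda|\theta_t-\theta_{t-1}|.$$
Lemma 4 with $H=2D$ and Lemma 5 now give the theorem. ∎

### B.1. Proof of Lemma 4

Subtract constants so that $\|h_t\|_\infty\le H$, and let $Q_t=r_{\theta_t}+P_{\theta_t}h_t$. For any policy and $t\ge2$,
$$\mathbb E\,r_{\theta_t}(s_t,a_t)=\mathbb E\big[Q_{t-1}(s_t,a_t)-h_{t-1}(s_t)\big]+\mathbb E\big[h_{t-1}(s_t)-h_{t-1}(s_{t+1})\big]+\epsilon_t,$$
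where $|\epsilon_t|\le(1+H)|\theta_t-\theta_{t-1}|$.

The first bracket is at most the largest entry of $B_{\theta_{t-1}}h_{t-1}-h_{t-1}$ for every policy, and at least the smallest entry for the greedy policy. The second brackets sum to
$$h_1(s_2)-h_{T-1}(s_{T+1})+\sum_{t=3}^T(h_{t-1}-h_{t-2})(s_t).$$
Subtract the expressions for the optimal and the greedy policy, and add $1$ for the first step. ∎

### B.2. Proof of Lemma 5

This is the standard work function analysis, with a correction for the changing metric. By (1), the cost of ORS at time $t$ is $w_t(z_{t-1})-w_{t-1}(z_t)$. Set $w_{-1}=0$. Since $w_{T-1}\ge0$,
$$\operatorname{cost}(z)\le\sum_{t=1}^T(w_t-w_{t-2})(z_{t-1}).$$
For $t\ge2$ the triangle inequality gives $w_{t-1}(z)\le w_{t-1}(y)+d_{t-1}(y,z)$, so $w_t\ge w_{t-1}-\Lambda|\theta_t-\theta_{t-1}|$. Hence $\tilde w_t=w_t+\Lambda\sum_{i=2}^t|\theta_i-\theta_{i-1}|$ is nondecreasing in $t$, and
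$$\operatorname{cost}(z)\le\sum_{s\in S}\sum_{t=1}^T(\tilde w_t-\tilde w_{t-2})(s)\le2n\big(\max_sw_T(s)+\Lambda V\big).$$
Unrolling (1) along $y$ gives $w_T\le\operatorname{cost}(y)+\Lambda V+2D$. ∎

### B.3. Proof of Lemma 6

**Step 1: partial obstructions.** For nonempty $Z\subseteq S$, a *partial obstruction* is a tuple $(\theta^z)_{z\in Z}$ that satisfies (2) for $y,z\in Z$. Put $L'=2L+\Lambda$ and
$$e_Z(\theta)=L'\,\inf\ \max_{z\in Z}|\theta-\theta^z|,$$
with the infimum over partial obstructions on $Z$. The function $e_Z$ is either $L'$-Lipschitz or identically $\infty$. It is nondecreasing in $Z$, and $e_S\equiv\infty$ by hypothesis.

Partial obstructions can be *glued*. Suppose $Z$ is partitioned into sets $Z_i$ with $e_{Z_i}(\theta)<\lambda$, and $d_\theta(y,z)\ge\lambda$ whenever $y,z$ lie in different parts. Then $e_Z(\theta)<\lambda$. To see this, choose partial obstructions on the parts at distance less than $\lambda/L'$ from $\theta$. For $y,z$ in different parts,
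$$d_{\theta^z}(y,z)\ge\lambda-\Lambda\lambda/L'=2L\lambda/L'\ge L|\theta^y-\theta^z|,$$
so their union is a partial obstruction.

**Step 2: definition of $u$.** For $Z\ne S$, let $\operatorname{sep}_\theta(Z)=\min_{y\in Z,\,y'\notin Z}d_\theta(y,y')$. Define
$$X_z(\theta)=\bigcup_{z\in Z\subsetneq S}\big(e_Z(\theta),\ \operatorname{sep}_\theta(Z)\big],\qquad u_z(\theta)=n\operatorname{Leb}(X_z(\theta)),$$
where $\operatorname{Leb}$ is Lebesgue measure. Since $X_z\subseteq(0,2D]$, we have $0\le u_z\le2nD$.

Fix $\theta$. For $\lambda>0$, the *$\lambda$-classes* are the connected components of the graph joining $y,y'$ when $d_\theta(y,y')<\lambda$. Let $[z]_\lambda$ be the class of $z$. A class other than $S$ has separation at least $\lambda$, and every $Z\ni z$ with separation at least $\lambda$ contains $[z]_\lambda$. Therefore
$$\lambda\in X_z(\theta)\iff e_{[z]_\lambda}(\theta)<\lambda.\tag{5}$$
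Thus $X_z(\theta)$ is already the union of the at most $n$ intervals indexed by the sets $[z]_\lambda$. Passing to $\theta'$ removes length at most $(L'+\Lambda)|\theta-\theta'|$ from each of them. By symmetry, $u_z$ is Lipschitz with constant $n^2(L'+\Lambda)=2n^2(L+\Lambda)$.

**Step 3: finding a state of small loss.** We claim that if a $\lambda$-class $Z$ has $e_Z(\theta)\ge\lambda$, then some $y\in Z$ has $\ell_\theta(y)\le\delta$ and $X_y(\theta)\cap(0,\lambda]=\emptyset$. We use induction on $|Z|$.

Suppose first that $Z$ is a single class at every scale in $(0,\lambda]$. If all its states had loss above $\delta$, the constant tuple $\theta$ would give $e_Z(\theta)=0$. So some $y\in Z$ has loss at most $\delta$, and (5) gives the rest.

Otherwise, let $\lambda_0<\lambda$ be the largest scale at which $Z$ splits into several classes. By gluing, one of these classes $Z'$ has $e_{Z'}(\theta)\ge\lambda_0$. The induction hypothesis gives $y\in Z'$ with loss at most $\delta$ and $X_y\cap(0,\lambda_0]=\emptyset$. At scales in $(\lambda_0,\lambda]$ the class of $y$ is $Z$, so by (5) these scales are not in $X_y$ either.

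**Step 4: proof of (4).** Let $\lambda^*=\inf\{\lambda>0:\lambda\notin X_z(\theta)\}$. For any positive $\lambda\notin X_z(\theta)$, apply Step 3 to $[z]_\lambda$ and obtain $y$. Then $d_\theta(y,z)\le n\lambda$.

By (5), the sets $X_y$ and $X_z$ agree above $\lambda$. The set $X_y$ misses $(0,\lambda]$, while $X_z$ contains $(0,\lambda^*)$. Hence $u_z(\theta)-u_y(\theta)\ge n\lambda^*$. Let $\lambda\to\lambda^*$ along a sequence on which $y$ is constant. ∎

## C. Proof of Theorem 2

*Proof sketch.* We replace rewards by nonnegative costs and group the state–action pairs into nested clusters according to the order of magnitude of their costs. For each cluster, we construct a random sequence of environments on which every online controller confined to the cluster loses against some controller that knows the sequence. The construction proceeds from small clusters to large ones. The largest cluster is the whole MDP.

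### Step 1: nonnegative costs

Define the cost $c_\theta=\frac1n\sum_z\Delta^z_\theta$, which is the gap of the excessive vector $\bar h^\theta=\frac1n\sum_zh_z^\theta$. It lies in $[0,1+2D]$, is $\Lambda$-Lipschitz in $\theta$, and satisfies $c_\theta(z,a)\ge\ell_\theta(z)/n$. Telescoping $\bar h^{\theta_t}(s_t)$ shows that, for every policy and every sequence of variation $v$,
$$\mathbb E\sum_tc_{\theta_t}(s_t,a_t)=\sum_tg_{\theta_t}-\mathbb E\sum_tr_{\theta_t}(s_t,a_t)+O(D+\Lambda v).\tag{6}$$

**Lemma 7.** *For each $\theta$, every pair $(s,a)$ lies in an end component all of whose pairs $(y,a')$ satisfy*
$$c_\theta(y,a')\le nD\,c_\theta(s,a),\qquad d_\theta(s,y)\le nD\,c_\theta(s,a).$$

*Proof.* We omit $\theta$. Play $a$ at $s$ and $\pi_s$ elsewhere. The states reachable from $s$ form a recurrent class, and its pairs form the end component. Each $y\ne s$ in the class is reached within $n$ steps with probability at least $\rho$. These steps meet at most $n$ excursions from $s$, so a single excursion visits $y$ with probability at least $1/D$.

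The expected sum of gaps over an excursion is the same for every excessive vector, because the vector telescopes. For $h_s$ this sum equals $\Delta^s(s,a)\le n\,c(s,a)$. Applying this to $\bar h$ gives the first bound.

For the second, let $f=h_y-h_s-h_y(s)$. By Lemma 3(a), $f\ge0$, $f(s)=0$ and $f(y)=d(s,y)$. Also $Pf-f=\Delta^s-\Delta^y\le\Delta^s$. Stopping at the first visit to $\{s,y\}$ after the start gives $d(s,y)/D\le\Delta^s(s,a)$. ∎

### Step 2: levels and clusters

Suppose the theorem fails for some $(n,m,\rho)$. Then for each integer $\nu$ there are a family, a $(\delta,L)$-obstruction $(\theta^z)$ with $\delta>0$ and $L\ge\nu$, and $T,V$ such that
$$R_\Theta(T,V)<\min(\delta T,LV)/\nu-\nu.\tag{7}$$
We suppress the index $\nu$. From now on, $O(\cdot)$ and $o(\cdot)$ refer to $\nu\to\infty$, constants do not depend on $\nu$, and inequalities are asserted for large $\nu$. We pass to subsequences finitely many times.

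Since $|\theta^y-\theta^z|\le2D/L\to0$, all the $\theta^z$ have the same end components. Put
$$c(s,a)=c_{\theta^s}(s,a)>\delta/n .$$
Along a subsequence, all ratios of these $nm$ numbers converge in $[0,\infty]$. So there are finitely many scales $\beta_1,\beta_2,\dots$, with $\beta_k=o(\beta_{k+1})$ and $\beta_k=O(1)$, such that each $c(s,a)$ is of the exact order of one $\beta_k$. We call this $k$ the *level* of $(s,a)$.

Let $(s,a)$ have level at most $k$, and take its end component from Lemma 7 with $\theta=\theta^s$. For each of its pairs $(y,a')$, (2) gives
$$|\theta^y-\theta^s|=O(\beta_k/L)=o(\beta_k).$$
By Lipschitz continuity, $c(y,a')=O(\beta_k)$. So this end component consists of pairs of level at most $k$.

Merge these end components whenever they share a state. This partitions the pairs of level at most $k$ into end components with disjoint state sets, which we call *$k$-clusters*. We may assume that they do not depend on $\nu$. Each $(k-1)$-cluster lies in a $k$-cluster, and there are no $0$-clusters. By Assumption 1, the only cluster at the top level is $S\times A$.

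For a $k$-cluster $G$, let $\Theta_G=\{\theta^z:z\in S(G)\}$. Any two states of $G$ are linked by a chain of boundedly many of the merged components, so
$$\operatorname{diam}\Theta_G=O(\beta_k/L)=o(\beta_k).\tag{8}$$

### Step 3: random sequences

A *program* is a Markov chain on finitely many numbered nodes, each labeled by one of the $\theta^z$, that always moves to a higher node or stops. It may stop before visiting any node. A *run* produces a sequence of environments. The *size* of a program is the maximum over its runs of
$$\delta\cdot\text{length}+L\cdot\text{variation}.$$
A program is *$q$-regular* if every node is visited with probability at least $q$.

We use three operations.

- *Concatenation* runs programs independently, one after another. We write $W^M$ for $M$ copies of $W$. This preserves $q$-regularity.
- *Mixing* runs one of $p$ programs, chosen uniformly. This divides $q$ by $p$.
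- *Trimming* deletes the highest node and stops instead of entering it. This preserves $q$-regularity.

For an end component $E$ and $s\in S(E)$, let $\operatorname{on}_E(W,s)$ be the least expected cost of a run of $W$ from $s$, for a controller that uses only pairs of $E$ and sees the current and past nodes. Let $\operatorname{off}_E(W,s)$ be the same quantity when the whole run is known in advance. Set
$$\operatorname{on}_E(W)=\min_s\operatorname{on}_E(W,s),\qquad \operatorname{off}_E(W)=\max_s\operatorname{off}_E(W,s).$$
Independence of the copies gives
$$\operatorname{on}_E(W^M)\ge M\operatorname{on}_E(W),\qquad\operatorname{off}_E(W^M)\le M\operatorname{off}_E(W).\tag{9}$$
Trimming removes at most the last step of a run. So it does not increase any of these costs, and decreases them by at most the largest one-step cost in $E$.

**Lemma 8.** *Suppose the pairs of $E$ cost at most $\alpha$ under all labels of $W$, and all runs have variation at most $v\le1/(2D)$. Let $F(i,s)$ be the optimal online cost-to-go in $E$ at node $i$ and state $s$. Then for every $i$, the span of $F(i,\cdot)$ on $S(E)$ is at most $2D(\alpha+\Lambda v)$.*

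In particular, the lemma bounds the effect of the initial state on the online cost. Applied to a single run, it does the same for the optimal cost in hindsight.

*Proof.* Let $H$ be the largest of the spans. Write $c_i,P_i$ for the cost and transition function of the label of node $i$. Let $\tilde F(i,y)=\mathbb E[F(i',y)\mid i]$, where $i'$ is the next node and $F=0$ after stopping. We claim that
$$\tilde F(i,y)\le F(i,y)+(\Lambda+H)v.\tag{10}$$

To see this, control the part of the run after $i$ with a delay of one step: at each node, take the action that is optimal for the *previous* node and the current state. Suppose the previous node is $j$, the current state is $y$, and this action is $a$. Then $F(j,y)=c_j(y,a)+P_j\tilde F(j,\cdot)(y,a)$. Given the nodes up to $j$ and the states up to $y$, the successor $j'$ of $j$ has its usual law. Hence
$$\mathbb E\big[c_{j'}(y,a)+P_{j'}F(j',\cdot)(y,a)\big]\le F(j,y)+(\Lambda+H)\,\mathbb E\,|\text{label}(j')-\text{label}(j)|,$$
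where both integrands are zero if the run stops. Summing along the run proves (10).

By (10), every $(s,a)\in E$ satisfies
$$F(i,s)\le\alpha+(\Lambda+H)v+P_iF(i,\cdot)(s,a).$$
Keep $i$ fixed and iterate this inequality along a deterministic policy in $E$ that leads to any chosen state of $E$. Lemma 1(a) gives $H\le D(\alpha+(\Lambda+H)v)$. Since $Dv\le1/2$, the lemma follows. ∎

### Step 4: a hard program for every cluster

**Proposition 1.** *For every $k$-cluster $G$ there are an $n^{-k}$-regular program $W$, with labels in $\Theta_G$ and size $O(\beta_k)$, and an end component $E$, whose pairs cost $O(\beta_k)$ throughout $\Theta_G$, such that*
$$\operatorname{off}_E(W)=O(\beta_k),\qquad\operatorname{on}_G(W)\ge\operatorname{off}_E(W)+\beta_k.$$

*Proof.* We use induction on $k$. Write $\beta=\beta_k$ and $q=n^{-k}$. Let $I_1,\dots,I_p$, with $p\le n$, be the $(k-1)$-clusters inside $G$. All other pairs of $G$ have level exactly $k$. By (8), there is a constant $b>0$ such that these other pairs cost at least $b\beta$ throughout $\Theta_G$.

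Suppose $p=0$, which includes the case $k=1$. Pick $z\in S(G)$ and let $W$ repeat $\theta^z$ exactly $\lceil1/b\rceil$ times. Its size is $O(\beta)$, because $\delta<n\,c(z,a)=O(\beta)$ for $(z,a)\in G$. Let $E$ be the end component of Lemma 3(b) for $\theta^z$. Then $\operatorname{off}_E(W)=0$ and $\operatorname{on}_G(W)\ge\beta$. By (8), the pairs of $E$ cost $o(\beta)$ throughout $\Theta_G$.

Now suppose $p\ge1$, and let $(W_j,E_j)$ be given by the induction hypothesis for $I_j$. By (8), the pairs of all $I_j$ and $E_j$ cost $o(\beta)$ throughout $\Theta_G$. Every program below has labels in $\Theta_G$ and size $O(\beta)$, hence variation $o(\beta)$. By Lemma 8, changing the initial state changes optimal costs by $o(\beta)$ in each $I_i$. In $G$ it changes them by at most $C_G\beta$, for a constant $C_G$ that does not depend on the program.

For a program $U$, define
$$\mu_i(U)=\max_s\operatorname{on}_{I_i}(U,s),\qquad f(U)=\min_{E\in\{E_1,\dots,E_p,I_1,\dots,I_p\}}\operatorname{off}_E(U).$$
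Then $\mu_i(U)\ge f(U)$. One trimming changes each $\mu_i$ by $o(\beta)$ and does not increase $f$.

**(a) Leaving a subcluster does not help on short programs.** We claim that every $q$-regular $U$ satisfies
$$\operatorname{on}_G(U)\ge\min\Big\{\min_i\mu_i(U),\ \tfrac12qb\beta\Big\}-o(\beta).\tag{11}$$

Suppose the initial state lies in $S(I_i)$ and $\mu_i(U)\le qb\beta/2$. Each node is visited with probability at least $q$, so at each node some state has cost-to-go in $I_i$ at most $b\beta/2$. By Lemma 8, every state of $I_i$ then has cost-to-go below $b\beta$. Any pair of $G\setminus I_i$ at such a state costs at least $b\beta$. By backward induction it is never optimal, so the optimal costs in $G$ and in $I_i$ coincide.

If $\mu_i(U)>qb\beta/2$, trim until this first fails and apply the previous case. If the initial state lies in no $S(I_i)$, the first step costs at least $b\beta$, and it occurs with probability at least $q$ unless $U$ is empty. This proves (11).

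**(b) Normalization.** Let $x=\kappa\beta$, where $\kappa>0$ is a constant chosen below. Let $U_j$ consist of $\lceil x/\beta_{k-1}\rceil$ copies of $W_j$. By (9), and by (8) for $I_j$, there is a constant $C_1$ independent of $\kappa$ such that $U_j$ has size at most $C_1x$ and
$$f(U_j)\le C_1x,\qquad\mu_j(U_j)\ge f(U_j)+x.$$
Fix $\kappa$ so small that $\bar x:=(nC_1+2)x\le qb\beta/2$. Define
$$\Phi=\min_i\sum_{j=1}^p\mu_i(U_j).$$
Then $\Phi\ge\sum_jf(U_j)+x$. If $\Phi>\bar x$, trim the $U_j$ one node at a time until $\Phi\le\bar x$ for the first time. At that moment $\Phi\ge\bar x-o(\beta)\ge(nC_1+1)x$. In either case we arrive at programs with
$$\sum_jf(U_j)+x\le\Phi\le\bar x.$$

Let $i_0$ attain the minimum in $\Phi$. After renumbering the programs,
$$\mu_{i_0}(U_1)\ge f(U_1)+x/n.$$
Now keep $U_1$ fixed and trim $U_2,\dots,U_p$ one node at a time until they are empty. Let $i_0,i_1,\dots,i_N$ be minimizers in $\Phi$ at the successive stages. At every stage $\Phi\le\bar x$, and $i_N$ minimizes $\mu_i(U_1)$. Along a subsequence, one of the following two cases always holds.

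**(c) Case 1: $\mu_{i_N}(U_1)\ge f(U_1)+x/(2n)$.** Here every subcluster does badly on $U_1$. By (11),
$$\operatorname{on}_G(U_1)\ge f(U_1)+x/(3n).$$
Take $W=U_1^{\lceil3n/\kappa\rceil}$ and let $E$ attain $f(U_1)$. The proposition follows from (9).

**(d) Case 2: $\mu_{i_N}(U_1)<f(U_1)+x/(2n)$.** The sequence $\mu_{i_t}(U_1)$ falls by more than $x/(2n)$ and takes at most $n$ values. So at some stage $t$, the indices $i=i_t$ and $i'=i_{t+1}$ satisfy
$$\mu_i(U_1)-\mu_{i'}(U_1)\ge x/(2n^2).$$
Fix the programs of this stage. Since $i'$ becomes a minimizer after one more trimming, both $\sum_j\mu_i(U_j)$ and $\sum_j\mu_{i'}(U_j)$ equal $\Phi+o(\beta)$. Along a subsequence,
$$\frac{\mu_i(U_j)-\mu_{i'}(U_j)}{\beta}\to\xi_j,\qquad\sum_j\xi_j=0,\qquad\xi_1>0 .$$

Let $U$ be the mixture of $U_1,\dots,U_p$, which is $q$-regular. The first node reveals which program was chosen, so $\mu_l(U)=\frac1p\sum_j\mu_l(U_j)+o(\beta)$ for every $l$. Let $W=U^M$ for a constant $M$. By (9) and (11),
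$$\operatorname{on}_G(W)\ge M\Phi/p-o(\beta).\tag{12}$$

Let $j_1,\dots,j_M$ be the independent choices made in a run of $W$. Put $Y=\sum_l\mu_i(U_{j_l})$ and $Y'=\sum_l\mu_{i'}(U_{j_l})$. On each run, the optimal cost in hindsight in $G$ exceeds that in $I_i$, and that in $I_{i'}$, by at most $C_G\beta$. Conditionally on the choices, these last two costs have expectations at most $Y$ and $Y'$. Therefore
$$\operatorname{off}_G(W)\le C_G\beta+\mathbb E\min(Y,Y')=C_G\beta+\frac{M\Phi}{p}-\frac\beta2\,\mathbb E\Big|\sum_{l=1}^M\xi_{j_l}\Big|+o(\beta).\tag{13}$$

The variables $\xi_{j_l}$ are i.i.d. with mean zero and positive variance. By the central limit theorem, we can fix $M$ so that the last expectation is at least $2C_G+4$. Then (12) and (13) give the proposition with $E=G$. ∎

### Step 5: lower bounding the regret

Apply Proposition 1 to the top cluster $G=S\times A$, with scale $\beta=O(1)$. By (8), there is a constant $C_2$ such that $W^N$ has size at most $C_2N\beta$ for every $N$. Take
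$$N=\big\lfloor\min(\delta T,LV)/(C_2\beta)\big\rfloor .$$
Every run of $W^N$ has length at most $T$ and variation at most $C_2N\beta/L\le V$. Extend it to length $T$ by repeating its last environment, or any environment if the run is empty. Start in a fixed state of $E$.

By (9), every algorithm has expected cost at least $N\operatorname{on}_G(W)$, even if it sees $\theta_t$ before acting. In hindsight, the run costs at most $N\operatorname{off}_E(W)$ in expectation. The constant extension costs $O(1)$: act greedily for $h_z^\theta$ with $\ell_\theta(z)=0$, and use (6).

By (6), the expected regret is therefore at least
$$N\beta-O(1+N\beta/L)\ \ge\ \frac{\min(\delta T,LV)}{2C_2}-O(1).$$
For each algorithm, some run has at least this regret. This contradicts (7) for large $\nu$. ∎

## D. Proofs of Theorem 3 and the corollaries

**Lemma 9.** *If $\Theta$ has no $(\delta,L)$-obstruction, there is a map $h:\Theta\to\mathbb R^n$ with Lipschitz constant at most $C(n,\rho)(1+L)$ such that, for all $\theta$,*
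$$g_\theta-\delta\le B_\theta h(\theta)-h(\theta)\le g_\theta .$$

*Proof.* Let $\hat h_z^\theta=h_z^\theta-h_z^\theta(1)$, take $u$ from Lemma 6, and set
$$\varphi(\theta)=\max_z\big(\hat h_z^\theta-u_z(\theta)\big),\qquad h(\theta)=\operatorname{Env}_\theta\varphi(\theta).$$
We have $\|\varphi\|\le2D+2nD$, so the Lipschitz bound follows from Lemmas 2, 3(c) and 6.

By Lemma 3(a), $\hat h_y^\theta\ge\hat h_z^\theta-d_\theta(y,z)$. Hence, by (4), the maximum defining $\varphi$ can be restricted to states of loss at most $\delta$. Monotonicity of $B_\theta$ then gives $B_\theta\varphi\ge\varphi+g_\theta-\delta$.

At states where $h>\varphi$, (3) gives $B_\theta h=h+g_\theta$. At the other states, $h+g_\theta\ge B_\theta h\ge B_\theta\varphi\ge h+g_\theta-\delta$. ∎

**Proof of Theorem 3.** We bound each of $\Psi_\Theta$, $K_\Theta$ and $R_\Theta$ in turn.

Theorem 2 gives $\Psi_\Theta=O(1+V+R_\Theta)$, because obstructions with $L<C$ contribute at most $CV$.

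Lemma 9 with $\delta=(\Psi_\Theta+1)/T$ and $L=(\Psi_\Theta+1)/V$ gives $K_\Theta=O(1+V+\Psi_\Theta)$.

To show $R_\Theta=O(1+V+K_\Theta)$, take any map $h$. If $\sup_\theta\operatorname{res}_\theta(h(\theta))>1$, use $R_\Theta\le T$. Otherwise, note that the smallest entry of $B_\theta h-h$ is at most $g_\theta$, so $B_\theta h\le h+g_\theta+1$. Thus $h(s)\ge P_\theta h(s,a)-2$ for all pairs, and Lemma 1(a) gives $\operatorname{sp}(h(\theta))\le2D$. Now apply Lemma 4 with $h_t=h(\theta_t)$.

Finally, an obstruction has at most $n$ distinct members, so $\Psi_\Theta=\sup_{|\Theta'|\le n}\Psi_{\Theta'}$. The constants above are the same for all subfamilies. ∎

**Proof of Corollary 1.** A $(0,L)$-obstruction is a $(\delta,L)$-obstruction for some $\delta>0$, so it gives $\Psi_\Theta(T,1)\ge L$ for large $T$. Hence statement 1 implies statement 2 by Theorem 3. Lemma 9 with $\delta=0$ shows that 2 implies 3. Statement 3 gives $K_\Theta\le V\operatorname{Lip}(h)$, which implies 1. ∎

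**Proof of Corollary 2.** Let $\psi(\epsilon)=\epsilon+\sup\min(\delta,L\epsilon)$, with the supremum over obstructions. Then $V+\Psi_\Theta(T,V)=T\psi(V/T)$.

Given an obstruction, choose $z$ with $\ell_{\theta^1}(z)=0$. Then $\delta<\Lambda|\theta^1-\theta^z|$, so $\delta L\le2D\Lambda$ by (2). Therefore
$$\epsilon\le\psi(\epsilon)\le\epsilon+\sqrt{2D\Lambda\epsilon}.\tag{14}$$

The gain and the vectors $h_z^\theta$ are defined by linear programs whose coefficients are polynomial in $\theta$, and an obstruction involves only $n$ environments. So $\psi$ is defined by a first-order formula over the reals, and it is semialgebraic by the Tarski–Seidenberg theorem. By its Puiseux expansion, a positive semialgebraic function is asymptotic at $0^+$ to $a\epsilon^\gamma$, with $a>0$ and $\gamma$ rational (Bochnak et al., 1998).

By (14), $\gamma\in[1/2,1]$ and $\psi(\epsilon)\asymp\epsilon^\gamma$ on all of $(0,1]$. Theorem 3 gives the rate. When the coefficients are rational, the statement $\psi(\epsilon)\asymp\epsilon^\gamma$ is a decidable first-order sentence for each rational $\gamma$, so $\gamma$ can be found by enumeration. Example 1 realizes every exponent. ∎

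## E. Proofs of results in Appendix A

### E.1. Proof of Lemma 1

(a) A reachable state is reachable within $n$ steps. By Assumption 2, each block of $n$ steps hits the target with conditional probability at least $\rho$.

(b) The probabilities of reaching $z$ from $s$ within $n$ steps differ by at most $n|\theta-\theta'|<\rho$. So they are both zero or both positive. A set $E$ is an end component exactly when no deterministic policy using its pairs leaves $S(E)$, and each state of $S(E)$ can reach each other one under some such policy. Both conditions depend only on the reachability relations. ∎

### E.2. Proof of Lemma 2

By optional stopping, every excessive vector above $\varphi$ dominates the value of every proper rule.

For $\eta>0$, consider the stopping problem with running reward $r_\theta-g_\theta-\eta$ and terminal reward $\varphi$, where stopping is allowed only at states with $\varphi$ finite. A proper rule exists by Assumption 1. Every stationary rule that may fail to stop has value $-\infty$ from some state, since no recurrent class has gain above $g_\theta$. Under these two conditions, a proper deterministic rule is optimal and its value solves the Bellman equation of the stopping problem (Bertsekas & Tsitsiklis, 1991).

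Let $\eta\to0$ along a sequence on which this rule is constant. The limiting value $h$ is the value of a proper rule and satisfies (3). In particular, $h$ is excessive and $h\ge\varphi$. By the first paragraph, it is both the least such vector and the largest value of a proper rule. The latter description shows that $\operatorname{Env}_\theta$ is $1$-Lipschitz and that $\|h\|_\infty\le D+\|\varphi\|$.

Write $\epsilon=|\theta-\theta'|$. Since $B_{\theta'}h_z^\theta\le h_z^\theta+g_\theta+D\epsilon$, we have $g_{\theta'}\le g_\theta+D\epsilon$, and symmetrically. If $\epsilon\ge1/D$, the claimed bound follows from the bound on $\|h\|_\infty$. Otherwise $\theta$ and $\theta'$ have the same proper rules. Subtracting the linear equations for the two values of a fixed rule and using Lemma 1(a), these values differ by at most
$$D\Big(\|r_\theta-r_{\theta'}\|_{\max}+|g_\theta-g_{\theta'}|+(D+\|\varphi\|)\|P_\theta-P_{\theta'}\|_\infty\Big)\le D(2D+\|\varphi\|)\,\epsilon .$$
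Maximize over the rules. ∎

### E.3. Proof of Lemma 3

(a) The bound on $\|h_z\|_\infty$ was shown above. Minimality gives $h_z\le h_y-h_y(z)$ and $h_y\le h_z-h_z(y)$. Hence $h_y(z)\le h_y-h_z\le-h_z(y)$, with equality on the left at $z$ and on the right at $y$.

(b) Take a recurrent class of a deterministic policy that is greedy for a bias. Its gain is $g_\theta$. So the gap of any excessive vector, which is nonnegative, has stationary average zero on this class and vanishes on its pairs.

(c) By Lemma 2, $h_z^\theta$ is $2D^2$-Lipschitz in the infinity norm. This gives the constant $4D^2$ for its span and for $d_\theta$. For $\Delta_\theta^z$, and hence for $\ell_\theta$, it gives $4D^2+2D\le\Lambda$. ∎
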